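# Lower Semicontinuity of the KKT Point Set Under Linear Perturbations Is coNP-Complete in Four Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $n\ge 4$, it is coNP-complete to decide whether the Karush–Kuhn–Tucker point set of a quadratic program in $n$ variables, with rational data written in binary, is lower semicontinuous under linear perturbations. The hard instances have a fixed Hessian, satisfy the Slater condition and have a single KKT point. Hence, unless NP = coNP, the sufficient conditions of Lee, Tam and Yen cannot be completed to a characterization by further conditions verifiable in polynomial time. For every $k$ we also give a program in four variables where lower semicontinuity fails, although it holds if only the linear term and at most $k$ right-hand sides are perturbed.

2020 Mathematics Subject Classification: 90C20, 90C31, 90C60.

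*Keywords:* Indefinite quadratic program, linear perturbation, KKT point set, lower semicontinuity, coNP-completeness.

## 1. Introduction

A Karush–Kuhn–Tucker (KKT) point of an indefinite quadratic program may disappear after an arbitrarily small change of the data. Lower semicontinuity of the KKT point set is the property that excludes this. Tam and Yen [11] studied it when all the data vary, and Lee, Tam and Yen [6] when only the linear data vary. The latter paper gives simple necessary conditions and a list of sufficient ones, and it leaves a gap between them.

Our purpose is to show that this gap reflects a computational obstacle which is already present with four variables.

The programs under study are

$$\text{Minimize}\quad \tfrac12x^TDx+c^Tx\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

with a symmetric matrix $D\in R^{n\times n}$ and a matrix $A\in R^{m\times n}$. Only $c$ and $b$ are perturbed. The KKT point set $S(c,b)$ consists of those $x$ for which some $\lambda\in R^m$ satisfies

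$$Dx-A^T\lambda+c=0,\quad Ax\ge b,\quad \lambda\ge0,\quad \lambda^T(Ax-b)=0. \tag{2}$$

The multifunction $S(\cdot)$ is lower semicontinuous (l.s.c.) at $(c,b)$ if $S(c,b)\neq\emptyset$ and every open set that meets $S(c,b)$ also meets $S(c',b')$ for all $(c',b')$ near $(c,b)$. The system $Ax\ge b$ is called regular if $Ax>b$ is solvable.

By [6, Theorem 2.1], if $S(\cdot)$ is l.s.c. at $(c,b)$, then $Ax\ge b$ is regular and $S(c,b)$ is finite and nonempty. By [6, Theorem 2.2], the converse holds if each KKT point satisfies one of four conditions (c1)–(c4). Condition (c1) is local optimality. Condition (c2), which we read as it is used in the proof there, says that no constraint is active. The other two are rank and definiteness conditions associated with a multiplier. It is natural to ask whether a longer list of this kind could be exhaustive.

Dontchev and Rockafellar [2] showed that, for affine variational inequalities, lower semicontinuity throughout a neighborhood is equivalent to strong regularity. Lower semicontinuity at one parameter is weaker. It is related to the Q-property of linear complementarity problems, which Kelly and Watson [5] showed to be unstable under changes of the matrix. Testing local optimality [8] and testing the P-matrix property [1] are coNP-complete, but both problems are polynomially solvable in fixed dimension. Computing Lipschitz constants of strictly convex parametric programs is also hard [7]. We know of no earlier hardness result for lower semicontinuity of $S(\cdot)$ with a fixed number of variables.

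Our reduction starts from PARTITION, so it does not give hardness in the strong sense. Its feasible sets are cones, and we do not treat $n\le 3$. Two ingredients are classical: the representation of circles by vectors of a Lorentz space (see [9]), and the encoding of PARTITION by a closed chain with steps $\pm w_i$, as in Saxe [10].

Sec. 2 contains the theorems and their proofs. Sec. 3 gives examples that do not depend on any complexity assumption. The Euclidean scalar product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

## 2. Main Results

Let $D_0$ be the Hessian of the function $x_1x_2-\frac12x_3^2-\frac12x_4^2$ on $R^4$. Note that $D_0^{-1}=D_0$.

**Theorem 2.1** (Complexity of lower semicontinuity). *Fix $n\ge4$. Given rational $D,A,c,b$ in binary, it is coNP-complete to decide whether $S(\cdot)$ is l.s.c. at $(c,b)$. For $n=4$ this remains true when $D=D_0$, $c=0$, $b=0$, the system $Ax\ge0$ is regular, and $S(0,0)=\{0\}$.*

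The hardness comes from the next theorem, whose proof occupies most of this section. For positive integers $w_1,\dots,w_N$ we put

$$W=\sum_{i=1}^Nw_i,\qquad \varepsilon=\frac1{2000N^2W^2},\qquad \delta=\frac{\varepsilon}{10N}.$$

A vector $\xi\in\{-1,1\}^N$ is *balanced* if $\sum_i\xi_iw_i=0$. PARTITION asks whether a balanced vector exists, and it is NP-complete [3].

**Theorem 2.2** (The construction). *From $w_1,\dots,w_N$ one can compute in polynomial time a rational $(7N+8)\times4$ matrix $A$, with rows numbered from $0$, such that the following holds for $D=D_0$.*

(i) *The system $Ax\ge0$ is regular and $S(0,0)=\{0\}$.*

(ii) *For every balanced $\xi$ there is $b$ such that $S(0,b)=\emptyset$, $b_0=1$, and $\ln(b_i/b_{i-1})=\varepsilon\xi_iw_i$ for $1\le i\le N$.*

(iii) *If $S(0,b)=\emptyset$, then $b_0,\dots,b_N>0$, and some balanced $\xi$ satisfies $|\ln(b_i/b_{i-1})-\varepsilon\xi_iw_i|<2\delta$ for $1\le i\le N$.*

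*Proof of Theorem 2.1.* We first prove membership in coNP. For each set $I$ of indices of linearly independent rows of $A$, including $I=\emptyset$, let

$$S_I(c',b')=\{x: Ax\ge b',\ A_Ix=b'_I,\ Dx+c'\in\operatorname{cone}\{A_i^T:i\in I\}\}.$$

There are $O(m^n)$ such sets $I$, and $S=\bigcup_IS_I$ by Carathéodory's theorem. The graph of $S_I$ is a polyhedron. Its projection $\Omega_I=\{(c',b'):S_I(c',b')\ne\emptyset\}$ is computed in polynomial time by $n$ steps of Fourier–Motzkin elimination.

Linear programming detects whether $S(c,b)$ is empty or infinite. In both cases $S(\cdot)$ is not l.s.c., by [6, Theorem 2.1]. Otherwise each $S_I(c,b)$ has at most one element. The set $\Omega_I$ is closed, and $S_I$ is Lipschitz continuous on it by Hoffman's error bound [4]. Hence $S(\cdot)$ is l.s.c. at $(c,b)$ if and only if, for every $\bar x\in S(c,b)$, the sets $\Omega_I$ with $S_I(c,b)=\{\bar x\}$ cover a neighborhood of $(c,b)$.

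This fails at $\bar x$ exactly when one can choose, from each of these $\Omega_I$, one inequality active at $(c,b)$ so that some direction violates all the chosen inequalities. The choice is a certificate that can be checked by linear programming.

For hardness, take $A$ from Theorem 2.2. A translation of $x$ gives

$$S(c,b)=S(0,b+AD_0c)-D_0c. \tag{3}$$

The graph of $S$ is a closed cone and $S(0,0)=\{0\}$. Therefore

$$x^k\in S(c^k,b^k),\quad (c^k,b^k)\to(0,0)\quad\Longrightarrow\quad x^k\to0, \tag{4}$$

since otherwise a subsequence of $x^k/\|x^k\|$ would converge to a unit vector in $S(0,0)$. Also, if $S(c,b)=\emptyset$, then $S(tc,tb)=\emptyset$ for all $t>0$.

Thus $S(\cdot)$ is l.s.c. at $(0,0)$ if and only if $S(0,b)\neq\emptyset$ for every $b$. By (ii) and (iii), this holds if and only if there is no balanced vector. For $n>4$, add $\frac12(x_5^2+\dots+x_n^2)$ to the objective and leave the new variables unconstrained. ■

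**Corollary 2.3.** *Fix $n\ge4$. Unless* NP = coNP, *every sufficient condition for lower semicontinuity that can be verified in polynomial time from a certificate of polynomial size misses infinitely many l.s.c. instances. Unless* P = NP, *every necessary condition decidable in polynomial time holds for infinitely many instances that are not l.s.c.*

*Proof.* Otherwise, after correcting finitely many answers, a coNP-complete problem would lie in NP or in P, respectively. ■

For fixed $n$, the conditions of [6] are of these two kinds. A finite KKT point set can be listed as in the proof above, and (c2)–(c4) are checked by linear algebra once a multiplier is given. By [6, Theorem 2.3], condition (c1) amounts to the nonnegativity of a quadratic form on a polyhedral cone in $R^n$, which is decidable in polynomial time for fixed $n$.

We now prepare the proof of Theorem 2.2.

**Families and corners.** We identify $x\in R^4$ with the function

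$$x(\zeta)=\tfrac12x_1\|\zeta\|^2+x_2+x_3\zeta_1+x_4\zeta_2\qquad(\zeta\in R^2)$$

and put $[x,y]=x^TD_0y=x_1y_2+x_2y_1-x_3y_3-x_4y_4$. Then $|[x,y]|\le\|x\|\|y\|$. For $z\in R^2$, the function $\nu_z(\zeta)=\frac12\|\zeta-z\|^2$ satisfies

$$[\nu_z,x]=x(z)\quad\text{for all }x.$$

A finite family $F$ of rational vectors in $R^4$ defines the matrix $A$ with rows $\varphi^TD_0$, $\varphi\in F$. For $D=D_0$ and $c=0$, system (2) becomes

$$x=\sum_{\varphi\in F}\lambda_\varphi\varphi,\qquad \lambda_\varphi\ge0,\quad[\varphi,x]\ge b_\varphi,\quad\lambda_\varphi([\varphi,x]-b_\varphi)=0\quad(\varphi\in F). \tag{5}$$

We call such a $\lambda$ a *solution* for $F$. We call $b$ a *hole* of $F$ if there is no solution. For a subfamily, these terms refer to the restriction of $b$.

A rational point $z\in R^2$ is a *corner* of $F$, with *sides* $u,v\in F$, if $u(z)=v(z)=0$, all other members of $F$ are positive at $z$, and

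$$[u,u]=[v,v]=-1,\qquad [u,v]=-\gamma,\qquad|\gamma|<1.$$

Let $e$ be the $[\cdot,\cdot]$-orthogonal projection of the constant function $1$ onto $\{u,v\}^\perp$, and put $\omega=e-\frac12[e,e]\nu_z$. Both $\nu_z$ and $\omega$ are orthogonal to $u$ and $v$, and

$$[\nu_z,\nu_z]=[\omega,\omega]=0,\qquad[\nu_z,\omega]=1.$$

If $u$ and $v$ are affine, then $\omega=1$.

A *probe* at $z$ of scale $L\ge1$ is a vector

$$\psi=L\nu_z+y+\frac{\rho}{2L}\,\omega,\qquad y\in\operatorname{span}\{u,v\},\quad\rho>0.$$

It satisfies $\psi(z)=\rho/(2L)>0$, $[\psi,u]=[y,u]$ and $[\psi,v]=[y,v]$. Two probes at $z$ with the same $L$ and $\rho$, equal or not, satisfy $[\psi,\psi']=\rho+[y,y']$. None of these products depends on $L$.

We use two kinds of *gadgets*, made of one or two probes. The *local family* of a gadget consists of $u$, $v$ and its probes. We write $\mu=\lambda_u+\lambda_v$, and $\tau$ denotes the sum of the multipliers of the probes of the gadget.

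**Locks.** Let $\max\{0,\gamma\}<\kappa<1$. The *lock* $(u,v,\kappa)$ is the probe $\psi$ with

$$[\psi,u]=\kappa,\qquad[\psi,v]=1,\qquad[\psi,\psi]=-\kappa.$$

The first two equations determine $y$, and the third determines $\rho$. The form is negative definite on $\operatorname{span}\{u,v\}$, so $-[y,y]\ge[y,v]^2=1$. Hence $\rho=-\kappa-[y,y]>0$, as required. A lock will enforce the inequality $b_u>\kappa b_v$.

**Lemma 2.4.** *The local family of a lock has the following properties.*

(a) *For $b=0$ the only solution is $0$.*

(b) *If $b_u>\kappa b_v>0$ and $b_\psi=-\kappa b_v$, then $b$ is a hole.*

(c) *If $b_v>0$ and there is no solution with $\tau\ge\max\{b_v,\mu\}$, then $b_u>\kappa b_v$ and $b_\psi<b_u/(\kappa-\gamma)$.*

*Proof.* We have

$$[u,x]=\kappa\tau-\lambda_u-\gamma\lambda_v,\quad[v,x]=\tau-\gamma\lambda_u-\lambda_v,\quad[\psi,x]=\kappa\lambda_u+\lambda_v-\kappa\tau.$$

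Consider a solution in the situation of (a) or (b). In both, $b_\psi=-\kappa b_v$. If $\tau=0$, adding the constraints of $u$ and $v$ gives $(1+\gamma)\mu+b_u+b_v\le0$. This forces $\lambda=0$ in (a) and is impossible in (b).

Let $\tau>0$, so that $[\psi,x]=-\kappa b_v$. If $\lambda_v>0$, then $\tau=b_v+\gamma\lambda_u+\lambda_v$, and

$$[\psi,x]=-\kappa b_v+\kappa(1-\gamma)\lambda_u+(1-\kappa)\lambda_v>-\kappa b_v,$$

a contradiction. If $\lambda_v=0$, then $\tau=b_v+\lambda_u$ and $b_u\le[u,x]=\kappa b_v-(1-\kappa)\lambda_u$. This is impossible in (b), and in (a) it gives $\tau=0$. So (a) and (b) hold.

For (c), put $\lambda_u=0$ and choose

$$\lambda_v=0,\quad\tau=-b_\psi/\kappa\qquad\text{if }b_\psi\le-\kappa b_v,$$

$$\lambda_v=\frac{b_\psi+\kappa b_v}{1-\kappa},\quad\tau=b_v+\lambda_v\qquad\text{otherwise}.$$

In both cases $\tau\ge\max\{b_v,\mu\}$, and (5) holds except possibly for the constraint of $u$. That constraint must therefore fail:

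$$b_u>[u,x]\ge\kappa b_v+(\kappa-\gamma)\lambda_v.$$

Since $b_\psi<\lambda_v$, both conclusions follow. ■

**Notches.** Suppose that the sides $u,v$ are affine and that their unit gradients $d_u,d_v$ form an angle $\theta\in(0,1/20]$. Then $\gamma=\cos\theta$. Let $e_u\perp d_u$ and $e_v\perp d_v$ be the unit vectors with $\langle e_u,d_v\rangle=\langle e_v,d_u\rangle=\sin\theta$. They satisfy $\langle e_u,e_v\rangle=-\cos\theta$. Put

$$a_u=\tfrac45d_u+\tfrac{11}{10}e_u,\qquad\psi_u(\zeta)=\frac{\|L(\zeta-z)-a_u\|^2-1}{2L},$$

and define $a_v,\psi_v$ in the same way. These are probes with $\rho=17/20$. We call the pair $\psi_u,\psi_v$ a *notch*. Together with two locks, it will keep $b_u/b_v$ away from $1$.

We have $[\psi_u,\psi_u]=[\psi_v,\psi_v]=-1$ and

$$\begin{aligned}
p&:=[\psi_u,u]=[\psi_v,v]=0.8,\\
q&:=[\psi_u,v]=[\psi_v,u]=0.8\cos\theta+1.1\sin\theta,\\
s&:=[\psi_u,\psi_v]=0.85+0.57\cos\theta-1.76\sin\theta.
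\end{aligned}$$

Here $\gamma q-p=\sin\theta\,(1.1\cos\theta-0.8\sin\theta)>0$, so $p<\gamma q<q<1$. Also $1.3<s<1.42$. Define

$$P=\frac{p+qs}{s^2-1},\qquad Q=\frac{q+ps}{s^2-1}.$$

Then $Q>0$, $P>p/(s-1)>1$, and $P+Q=(p+q)/(s-1)$. We denote the right-hand sides of $\psi_u,\psi_v$ by $\beta_u,\beta_v$ and consider the condition

$$b_u>P\beta_u+Q\beta_v\quad\text{or}\quad b_v>Q\beta_u+P\beta_v. \tag{6}$$

**Lemma 2.5.** *The local family of a notch has the following properties.*

(a) *For $b=0$ the only solution is $0$.*

(b) *If $b_u,b_v,\beta_u,\beta_v>0$, $\gamma<b_u/b_v<1/\gamma$, and* (6) *holds, then $b$ is a hole.*

(c) *If $\beta_u,\beta_v>0$ and* (6) *fails, there is a solution with $\mu=0$ and $\tau=(\beta_u+\beta_v)/(s-1)$.*

*Proof.* Put $\beta_u'=\beta_u-p\lambda_u-q\lambda_v$ and $\beta'_v=\beta_v-q\lambda_u-p\lambda_v$. Both probe constraints are active exactly when

$$\lambda_{\psi_u}=\frac{\beta_u'+s\beta_v'}{s^2-1},\qquad\lambda_{\psi_v}=\frac{s\beta_u'+\beta_v'}{s^2-1}.$$

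In that case

$$[u,x]=P\beta_u'+Q\beta_v'-\lambda_u-\gamma\lambda_v\le P\beta_u+Q\beta_v,$$

with equality if $\mu=0$. The symmetric statement holds for $v$. Taking $\mu=0$ proves (c). The same formulas show that, in (a) and (b), no solution has two positive probe multipliers.

If neither probe multiplier is positive, then $b_u\le-\lambda_u-\gamma\lambda_v$. This gives $\lambda=0$ in (a) and is impossible in (b).

Suppose finally that exactly one is positive, say that of $\psi_u$. If $\lambda_u\lambda_v=0$, the Gram matrix of the support of $\lambda$ is negative definite, because $0<p,q<1$. Then $0\le\sum_\varphi\lambda_\varphi b_\varphi=[x,x]<0$, a contradiction. If $\lambda_u,\lambda_v>0$, then

$$b_u-\gamma b_v=[u-\gamma v,x]=(p-\gamma q)\tau-(1-\gamma^2)\lambda_u<0,$$

which is excluded in both (a) and (b). ■

**Adding gadgets in rounds.** Let $Z$ be a finite set of corners of $F$. In one *round* we place at most one gadget at each $z\in Z$, all with the same scale $L$, and obtain a family $F'$. The *outsiders* at $z$ are the members of $F'$ other than the sides of $z$ and the probes just placed at $z$.

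Choose an integer $C\ge5$ such that, for every $L\ge C$:

- $\|\varphi\|\le C/2$ for all $\varphi\in F$;
- $\|\psi-L\nu_z\|\le C$ for each new probe $\psi$ at $z$;
- $1+\gamma\ge1/C$ at each $z\in Z$, and $\kappa-\gamma\ge1/C$ for each new lock;
- $\|\varphi\|\ge1/C$ and $\varphi(z)\ge\|\varphi\|/C$ for each $z\in Z$ and each outsider $\varphi$ at $z$.

Such a $C$ exists. Indeed, a new probe $\psi$ at $z'$ satisfies $\|\psi-L\nu_{z'}\|\le C_0:=\|y\|+\rho\|\omega\|$. Consequently, for $z\neq z'$,

$$\psi(z)\ge\tfrac12L\|z-z'\|^2-C_0\|\nu_z\|,\qquad L-C_0\le\|\psi\|\le L\|\nu_{z'}\|+C_0.$$

The other requirements do not involve $L$. Moreover, let $H\ge2$ bound the numerators and denominators occurring in $F$, $Z$ and the data $y,\rho,\omega,\kappa$. The estimates show that a fixed power of $H$ serves as $C$.

We always take $L=C^6$. Every point of $Z$ is then still a corner of $F'$.

Fix a new gadget at $z$, and let $x=\sum_{\varphi\in F'}\lambda_\varphi\varphi$ with $\lambda\ge0$. Let $x_O$ be the part of this sum taken over the outsiders at $z$, and put $\sigma=x_O(z)\ge0$. Then $\|x_O\|\le C\sigma$ and $\|x-\tau L\nu_z\|\le C(\tau+\mu+\sigma)$. Within a gadget, the product of a probe and a side lies in $(0,1]$, and the product of two probes is at least $-1$. It follows that

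$$[u+v,x]\le2\tau-\mu/C+2C^2\sigma, \tag{7}$$

$$[\psi,x]\ge(C^6-C^2)\sigma-\tau\quad\text{for each probe }\psi\text{ of the gadget}, \tag{8}$$

$$[\varphi,x]\ge\|\varphi\|\big(C^5\tau-C(\tau+\mu+\sigma)\big)\quad\text{for each outsider }\varphi. \tag{9}$$

In particular, (9) with $x=\psi$ gives

$$[\varphi,\psi]>1\quad\text{for each probe }\psi\text{ of the gadget and each outsider }\varphi. \tag{10}$$

**Lemma 2.6.** *Suppose that $0\le\max_{\varphi\in F'}b_\varphi\le4(b_u+b_v)$ for the sides $u,v$ of every new gadget. Then each solution for $F'$ is supported in $F$ or in the local family of one new gadget.*

*Proof.* Suppose $\lambda_\psi>0$ for a new probe $\psi$, and put $h=b_u+b_v\ge0$ for its gadget. By (7),

$$h+\mu/C\le2\tau+2C^2\sigma.$$

Since $[\psi,x]=b_\psi\le4h$, inequality (8) gives $(C^6-9C^2)\sigma\le9\tau$. Hence $C^2\sigma\le\tau$, $h\le4\tau$ and $\mu\le4C\tau$. By (9), every outsider $\varphi$ satisfies

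$$[\varphi,x]\ge(C^4-6C)\tau>16\tau\ge4h\ge b_\varphi.$$

Its multiplier is therefore zero. ■

**The construction.** Define $\theta$ by $\tan(\theta/2)=1/(40N)$. Then $N\theta\le1/20$, and the vectors

$$d_i=(\cos i\theta,\sin i\theta),\qquad d_i^\perp=(-\sin i\theta,\cos i\theta)$$

are rational. The initial family $F_0$ consists of

$$\varphi_i(\zeta)=1+\langle d_i,\zeta\rangle\quad(0\le i\le N),\qquad\varphi_{N+1}(\zeta)=\tfrac56-\tfrac3{10}\|\zeta\|^2.$$

Indices are taken modulo $N+2$, and $b_i$ stands for $b_{\varphi_i}$. All products within $F_0$ are negative: for $0\le i,j\le N$,

$$[\varphi_i,\varphi_j]=-\cos(i-j)\theta,\qquad[\varphi_i,\varphi_{N+1}]=-\tfrac35,\qquad[\varphi_{N+1},\varphi_{N+1}]=-1.$$

Put

$$z_0=-d_0+\tfrac43d_0^\perp,\qquad z_i=-\frac{d_{i-1}+d_i}{1+\cos\theta}\quad(1\le i\le N),\qquad z_{N+1}=-d_N-\tfrac43d_N^\perp.$$

Each $z_i$ is a corner with sides $\varphi_{i-1},\varphi_i$. Indeed, $\|z_0\|=\|z_{N+1}\|=5/3$, while the other $z_i$ have norm $1/\cos(\theta/2)<5/3$. For $0\le j\le N$ and $1\le i\le N$ we have

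$$\varphi_j(z_i)=1-\frac{\cos((j-i+\frac12)\theta)}{\cos(\theta/2)},\qquad\varphi_j(z_0)=\varphi_{N-j}(z_{N+1})=1-\cos j\theta+\tfrac43\sin j\theta.$$

Set $w_0=w_{N+1}=0$ and

$$R_i=1+\varepsilon w_i+\delta\quad(0\le i\le N+1),$$

$$r_i=1+\varepsilon w_i-\delta,\qquad\kappa_i=\frac{r_i}{Pr_i+Q}\quad(1\le i\le N).$$

For $0\le t\le2\varepsilon W$ we have $t-\delta/100\le\ln(1+t)\le t$. Hence

$$\varepsilon w_i-2\delta<\ln r_i<\varepsilon w_i,\qquad\varepsilon w_i<\ln R_i\le\varepsilon w_i+\delta,\qquad\prod_{i=0}^{N+1}R_i<2. \tag{11}$$

Also $1/R_i\ge1-2\varepsilon W>\cos\theta>3/5$, because $1-\cos\theta=2/(1600N^2+1)$. Since $r_i>1$ and $P>1$, we have $1/(P+Q)<\kappa_i<1$. The number $\kappa_i$ is chosen so that, for all real $X,Y$,

$$X>\kappa_i(PX+QY)\iff X>r_iY. \tag{12}$$

We build $F_0\subset F_1\subset\dots\subset F_4$ in four rounds, each with its own $C$. In each round, $Z$ consists of all the corners named so far.

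1. Place the locks $(\varphi_{N+1},\varphi_0,4/5)$ at $z_0$ and $(\varphi_N,\varphi_{N+1},4/5)$ at $z_{N+1}$. We call these two probes the *guards*.
2. Place a notch at each of $z_1,\dots,z_N$.
3. Place the lock $(\varphi_{i-1},\varphi_i,1/R_i)$ at each $z_i$. In addition, for $1\le i\le N$ and each side $u$ of $z_i$, place the lock $(\psi_u,u,\kappa_i)$ at the point $z_{i,u}=z_i+17e_u/(10L)$. Here $\psi_u$, $e_u$ and $L$ belong to the notch at $z_i$.
4. Place the lock $(\varphi_i,\varphi_{i-1},1/R_i)$ at each $z_i$.

Round 3 requires $z_{i,u}$ to be a corner of $F_2$ with sides $\psi_u,u$. Both functions vanish there, and $[\psi_u,u]=4/5$. The other side $v$ of $z_i$ is positive there because $\langle d_v,e_u\rangle>0$. So is $\psi_v$, because $\langle1.7e_u-a_v,e_u\rangle>1$. Finally, $\|\nu_{z_{i,u}}-\nu_{z_i}\|<4/L$. With the constants of round 2, each outsider $\varphi$ at $z_i$ therefore satisfies $\varphi(z_{i,u})\ge\|\varphi\|(1/C-4/L)>0$.

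The family $F_4$ has $(N+2)+2+2N+(3N+2)+(N+2)=7N+8$ members. It is computed in polynomial time, since there are only four rounds. Let $A$ be its matrix, with the rows of $\varphi_0,\dots,\varphi_{N+1}$ first.

The guards ensure that the entries of a hole cannot be too large compared with its entries on $F_0$.

**Lemma 2.7.** *Let $j\in\{2,3,4\}$, let $C$ be the constant of round $j$, and let $b$ be a hole of $F_j$. Put $B=\max\{b_0,\dots,b_{N+1}\}$. Then:*

(a) *$B>0$, and $b_\varphi\le C\|\varphi\|B$ for all $\varphi\in F_j$.*

(b) *No local family of round $j$ has a solution with $\tau\ge\max\{B/2,\mu\}$.*

*Proof.* Every probe $\psi\in F_j$ satisfies $-1\le[\psi,\psi]<0$ and has a positive product with every other member of $F_j$. This follows from the definitions of the gadgets and from (10), applied in the round in which the later of the two members was added. For the same reason, the product of a guard with any other probe exceeds $1$.

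For a guard $g$, put

$$t=\max_{\varphi\ne g}\frac{b_\varphi}{[g,\varphi]}.$$

We claim that if $t>0$, this maximum is not attained at a probe. Suppose it is attained at a probe $\psi$. Write $a=-[g,g]$, $a'=-[\psi,\psi]$ and $h=[g,\psi]>1$. If $b_g\le-at$, take $\lambda_g=-b_g/a$. Otherwise take

$$\lambda_\psi=\frac{b_g+at}{h-aa'/h}>0,\qquad\lambda_g=t+\frac{a'\lambda_\psi}{h}.$$

Set all other multipliers to zero. In both cases $\lambda_g\ge t$, and the constraints in the support of $\lambda$ are active. Every other $\varphi$ satisfies $[\varphi,x]\ge t[g,\varphi]\ge b_\varphi$. So $\lambda$ is a solution. This contradiction proves the claim.

Suppose next that $t\le0$. Since $\lambda=0$ is not a solution, $b_g$ is the only positive entry of $b$. This contradicts the claim for the other guard.

Hence $t>0$, and the maximum is attained in $F_0$. Since $[g,\varphi]\ge4/5$ on $F_0$, we get $B>0$ and $t\le5B/4$. Thus

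$$b_\varphi\le\tfrac54B\|g\|\|\varphi\|\le C\|\varphi\|B\qquad(\varphi\neq g).$$

Applying this to both guards proves (a).

For (b), extend such a local solution by zero. Then $\sigma=0$, so (9) and (a) give

$$[\varphi,x]\ge\|\varphi\|(C^5-2C)B/2\ge b_\varphi$$

for every outsider $\varphi$. This is a solution for $F_j$, a contradiction. ■

*Proof of Theorem 2.2.* (i) Let $u,v$ be the sides of $z_0$, which is a corner of $F_4$. For small $t>0$, the vector

$$\hat x=\nu_{z_0}-t(u+v) \tag{13}$$

satisfies $[\varphi,\hat x]>0$ for all $\varphi\in F_4$. Thus $Ax\ge0$ is regular.

For $b=0$, the only solution for $F_0$ is $0$, because all products within $F_0$ are negative. Lemmas 2.6, 2.4(a) and 2.5(a) carry this property through the four rounds. Hence $S(0,0)=\{0\}$.

(ii) Let $\xi$ be balanced. Put

$$b_i=\exp\Big(\varepsilon\sum_{l=1}^{i}\xi_lw_l\Big)\quad(0\le i\le N),\qquad b_{N+1}=1.$$

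Then $b_0=b_N=b_{N+1}=1$, and all $b_i$ lie in $(0.99,1.01)$.

For the notch at $z_i$, with sides $u,v$, put $\beta_u=\kappa_i'b_u$ and $\beta_v=\kappa_i'b_v$, where $\kappa_i'\in(\kappa_i,1)$. By (11), the larger of $b_u/b_v$ and $b_v/b_u$ lies strictly between $r_i$ and $R_i$, and we know that $R_i<1/\cos\theta$. By (12), condition (6) holds if $\kappa_i'$ is close enough to $\kappa_i$. Lemma 2.5(b) then shows that $b$ is a hole of the local family of each notch.

Every lock $(u,v,\kappa)$ in the construction now satisfies $b_u>\kappa b_v>0$. Give its probe the right-hand side $-\kappa b_v$. By Lemma 2.4(b), $b$ is a hole of its local family as well.

Finally, $b$ is a hole of $F_0$, since it is positive there and all products within $F_0$ are negative. All entries of $b$ are below $1.01$, and $b_u+b_v>0.99$ for every gadget. So Lemma 2.6 applies in each round and shows that $b$ is a hole of $F_4$.

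(iii) Let $b$ be a hole of $F_4$, and define $B$ as in Lemma 2.7. We remove rounds 4 and 3 in turn, using the following argument.

Suppose that $b$ is a hole of $F_j$, where $j\in\{3,4\}$. Consider a lock $(u,v,\kappa)$ of round $j$, with probe $\psi$, such that $b_v\ge B/2$. Lemmas 2.7 and 2.4(c) give

$$b_u>\kappa b_v,\qquad b_\psi<Cb_u\le C^3B. \tag{14}$$

If $b_v\ge B/2$ holds for all the locks of round $j$, then $b$ is also a hole of $F_{j-1}$. To see this, take a solution for $F_{j-1}$ and extend it by zero. For each lock of round $j$ we have $\tau=0$ and $b_u+b_v\ge B/2$. Thus (7) gives $\sigma\ge B/(4C^2)$, and (8) and (14) give

$$[\psi,x]\ge(C^4-1)B/4\ge C^3B>b_\psi.$$

We would then have a solution for $F_j$, a contradiction.

Consider round 4. Start at an index with $b_i=B$ and apply (14) successively around the cycle. Since $\prod_iR_i<2$, the hypothesis $b_v\ge B/2$ holds at every step. Hence

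$$b_i\ge B/2\quad\text{and}\quad b_i>b_{i-1}/R_i\quad\text{for all }i,$$

and $b$ is a hole of $F_3$.

Every lock $(u,v,\kappa)$ of round 3 has $v\in F_0$, so (14) applies to all of them. Consequently $b$ is a hole of $F_2$, and

$$|\ln(b_i/b_{i-1})|<\ln R_i\qquad(0\le i\le N+1). \tag{15}$$

Moreover, the notch at $z_i$, with sides $u,v$, satisfies $\beta_u>\kappa_ib_u$ and $\beta_v>\kappa_ib_v$. Therefore

$$\frac{\beta_u+\beta_v}{s-1}>\frac{B}{(P+Q)(s-1)}=\frac B{p+q}>\frac B2.$$

By Lemmas 2.7(b) and 2.5(c), this notch satisfies (6). From (12) we conclude that

$$|\ln(b_i/b_{i-1})|>\ln r_i\qquad(1\le i\le N). \tag{16}$$

Let $\xi_i$ be the sign of $\ln(b_i/b_{i-1})$. By (11), (15) and (16),

$$|\ln(b_i/b_{i-1})-\varepsilon\xi_iw_i|<2\delta\qquad(1\le i\le N).$$

The cases $i=0$ and $i=N+1$ of (15) give $|\ln(b_N/b_0)|<2\delta$. Summing, we obtain

$$\varepsilon\Big|\sum_{i=1}^N\xi_iw_i\Big|<(2N+2)\delta<\varepsilon.$$

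The sum on the left is an integer, so it is zero. Thus $\xi$ is balanced. ■

## 3. Examples

In the following examples, $n=4$, $D=D_0$, and $A$ is the matrix of Theorem 2.2. The first is a small l.s.c. instance that the sufficient conditions of [6] do not cover.

*Example 3.1.* Let $N=1$ and $w_1=1$, so that $m=15$. There is no balanced vector, so $S(\cdot)$ is l.s.c. at $(0,0)$.

The origin is the only KKT point. It is not a local solution, because the feasible direction (13) satisfies $[\hat x,\hat x]=t^2[u+v,u+v]<0$. Thus (c1) fails. All constraints are active, so (c2) fails. The only multiplier is $0$, while (c3) requires a positive component. The same objection applies to the additional condition (c5) discussed in [6]. Finally, (c4) would require $AD_0^{-1}A^T$ to be positive definite, but this matrix has a negative diagonal.

The next example shows that lower semicontinuity cannot be tested by moving a bounded number of constraints at a time, even with four variables.

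*Example 3.2.* Let $k\ge0$, and let $w$ consist of $k+1$ copies of the block $(1,2,1,2)$. Then $N=4k+4$ and $m=28k+36$. A balanced vector exists, so $S(\cdot)$ is not l.s.c. at $(0,0)$. We show that its restriction to

$$\Sigma_k=\{(c,b): b\text{ has at most }k\text{ nonzero entries}\}$$

is l.s.c. at $(0,0)$. By (4), it suffices to prove that $S(c,b)\ne\emptyset$ on $\Sigma_k$.

Suppose that $S(c,b)=\emptyset$ for some $(c,b)\in\Sigma_k$. By (3), $b'=b+AD_0c$ is a hole. The vector $b$ vanishes on one of the $k+1$ disjoint sets $\{4j,\dots,4j+3\}$, $0\le j\le k$. On that set,

$$b_i'=c_2+c_3\cos i\theta+c_4\sin i\theta.$$

The differences $\Delta_i=b_i'-b_{i-1}'$ therefore satisfy

$$\Delta_{4j+1}+\Delta_{4j+3}=2\cos\theta\;\Delta_{4j+2}. \tag{17}$$

Let $h$ be the least of $b'_{4j},\dots,b'_{4j+3}$. By Theorem 2.2(iii), $h>0$ and all four numbers are below $1.01h$. Since $2\delta\le\varepsilon/20$, the same statement and the mean value theorem give

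$$|\Delta_{4j+1}|<1.1\varepsilon h,\qquad|\Delta_{4j+3}|<1.1\varepsilon h,\qquad|\Delta_{4j+2}|>1.9\varepsilon h.$$

This contradicts (17). Hence any perturbation that destroys the KKT point must move at least $(m-8)/28$ constraints at once.

The last example shows that the set of such perturbations can have exponentially many pieces.

*Example 3.3.* For the program of Example 3.2, let $U=\{(c,b):S(c,b)=\emptyset\}$, and write again $b'=b+AD_0c$. By Theorem 2.2(iii), the numbers $b_i'-b_{i-1}'$, $1\le i\le N$, do not vanish on $U$. Their signs are therefore constant on each connected component of $U$.

By Theorem 2.2(ii), every balanced vector occurs as such a sign pattern. Each block $(1,2,1,2)$ can be balanced in four ways. Hence $U$ has at least $4^{k+1}=2^{(m-8)/14}$ connected components, and each of them has $(0,0)$ in its closure.
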